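# Acceleration by Recycling: The Number of Adjoint Solves in Probabilistic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrating a differential equation model by gradient descent takes a number of iterations proportional to the condition number $\kappa$, each requiring an adjoint solve. Probabilistic gradient descent models the adjoint with a Gaussian process and solves only when the posterior variance exceeds a tolerance. We show that this can reduce the number of solves to order $\sqrt\kappa$, although the method has no momentum. For linear problems with an isotropic affine prior, the number of solves is bounded by an iteration count of the conjugate gradient method on the same problem. For nonlinear problems with isotropic Matérn or Gaussian priors and a randomised tolerance, each digit of accuracy near a nondegenerate minimiser costs $O(\sqrt{\kappa(1+\kappa\beta)\log\kappa})$ solves on average, in any dimension. Here $\beta$ is the relative size of the part of the Hessian that does not pass through the adjoint. This bound is sharp up to the factor $\sqrt{\log\kappa}$. We also show that an anisotropic prior can destroy the acceleration.

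## 1 Introduction

Calibration problems for differential equations are usually ill-conditioned, because the data inform some directions in parameter space much more strongly than others. Gradient descent then takes many short steps, and pays for an adjoint solve at each of them.

Cockayne and Duncan [2020] proposed to recycle these solves. They place a Gaussian process (GP) prior on the sensitivities as functions of the parameter, step along the posterior mean, and collect new information only when the posterior is too wide. Their experiments contain long runs of iterations in which nothing is collected. Their theory bounds the error of the posterior, but does not say how often it must be updated.

This paper asks how the number of solves depends on the condition number $\kappa$. One might expect no saving in high dimension. The natural tolerance is about the length of one step, and each gradient error can push the iterate in a direction that the GP has not seen. We show that this feedback is exactly critical when the prior is isotropic. As a result, for weakly regularised problems, only about one iteration in $\sqrt\kappa$ triggers a solve. Measured in solves, plain gradient descent then converges at essentially the rate of the conjugate gradient method (CG).

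### 1.1 Related Work

Convergence rates for descent with GP gradients are known in local Bayesian optimisation [Wu et al., 2023; arXiv:2612.31563]. Those analyses collect new data at every iteration. Single-loop adjoint methods [Sirignano and Spiliopoulos, 2021; Jensen and Valkonen, 2022] likewise work on the adjoint equation throughout. Chen et al. [2018] skip gradient updates adaptively, but reuse a stale gradient rather than an interpolant. We know of no earlier $\sqrt\kappa$ bound for a variance-triggered method.

The rate $\sqrt\kappa$ itself is classical [Nesterov, 2004], and several methods that store past gradients attain it. Anderson acceleration is essentially GMRES on linear problems [Walker and Ni, 2011], and Gaussian inference can reproduce CG [Hennig, 2015; de Roos et al., 2021]. For nonlinear problems, Scieur et al. [2016] obtain asymptotic acceleration by regularised extrapolation. All of these methods jump to an extrapolated point. Acceleration by long steps [Altschuler and Parrilo, 2025] also changes the trajectory. The method studied here takes ordinary short steps along gradients of controlled error, and never restarts or regularises its interpolant. In the linear case its closest relative is Krylov approximation of the matrix exponential [Hochbruck and Lubich, 1997].

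Our randomised rule borrows the idea of sampling in proportion to residual variance [Cohen et al., 2016; Chen et al., 2022]. The volume argument descends from the analysis of greedy reduced bases by DeVore et al. [2013]. The new difficulty is that the points being approximated are generated by the approximation errors themselves.

### 1.2 Contributions

- For linear problems, we bound the number of solves by a CG iteration count, instance by instance (Theorem 3.1).
- For nonlinear problems and nonparametric priors, we prove a dimension-free accelerated bound (Theorem 3.2 and Corollary 3.3).
- We show that this bound is nearly sharp (Proposition 3.4), and that isotropy cannot be dropped from Theorem 3.1 (Proposition 3.5).

### 1.3 Structure of the Paper

Section 2 describes the posterior and the algorithm. Section 3 states and discusses the results, and Section 4 concludes. All proofs are in Section S1 of the supplement.

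### 1.4 Notation

We write $A^\dagger$ for the adjoint of an operator, and $\|\cdot\|_{\mathsf{HS}}$ and $\|\cdot\|_{\mathsf{tr}}$ for the Hilbert–Schmidt and trace norms. If $Y$ has finitely many columns in a Hilbert space, $\operatorname{vol}(Y)=\det(Y^\dagger Y)^{1/2}$. The letter $C$ and the notation $O(\cdot)$ denote absolute constants. Throughout, $\kappa\ge2$.

## 2 Background

### 2.1 Probabilistic Adjoint Sensitivities

Let $U(p)$ solve the constraint $F(u,p)=0$ for $p\in\mathbb R^m$, and write $g(p)$ for the objective $g(U(p),p)$. The adjoint $\lambda(p)$ solves $(\partial_uF)^\dagger\lambda=\partial_ug$, and

$$\nabla g(p)=h(p)+J(p)\lambda(p),\qquad h=\partial_pg,\quad J=-(\partial_pF)^\dagger .$$

Give $\lambda$ a centred Gaussian prior with separable covariance $k(p,p')\,C_0$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $\phi(p)=k(\cdot,p)$. We assume that $\lambda(p)=L\phi(p)$ on the region of interest, for a bounded operator $L$. This holds when $\lambda$ lies in the Cameron–Martin space of the prior.

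A *solve* at $p$ conditions on the whole adjoint equation at $p$, and so reveals $\lambda(p)$. Let $V$ be the span of the vectors $\phi(p)$ at the solves made so far, and let $Q$ be the orthogonal projection onto $V^\perp$. The posterior mean of $\lambda(p)$ is the kernel interpolant $L(I-Q)\phi(p)$. Its covariance is $\sigma(p)^2C_0$, where $\sigma(p)=\|Q\phi(p)\|$. The posterior mean of the gradient is therefore

$$\bar g(p)=\nabla g(p)-G(p)\,Q\phi(p),\qquad G(p)=J(p)L. \tag{1}$$

**Example 2.1 (Source identification).** Let $F(u,p)=F_0(u)-Bp$ and $g(u,p)=g_0(u)+\frac\mu2\|p\|^2$. This covers unknown sources, boundary data and initial conditions. Here $h(p)=\mu p$ and $J=B^\dagger$, so $\bar g$ can be evaluated without solving any differential equation.

### 2.2 Probabilistic Gradient Descent

We scale $g$ so that its Hessian is at most $I$, and take unit steps. The trace criterion of Cockayne and Duncan is a known multiple of $\sigma(p)$, so we state the tolerances $\delta_t$ in terms of $\sigma$.

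> **Algorithm 1.** For $t=0,1,2,\dots$
> 1. Compute $\sigma(p_t)$ and decide whether to solve at $p_t$.
> 2. If so, condition the posterior on the solve.
> 3. Set $p_{t+1}=p_t-\bar g(p_t)$.

We consider two decision rules.

- **(D)** Solve if $\sigma(p_t)>\delta_t$. This is the rule of Cockayne and Duncan.
- **(R)** Solve if $\sigma(p_t)>\delta_t\sqrt{\zeta_t}$, where the $\zeta_t$ are independent and uniform on $(0,1)$.

Under either rule, the posterior used in step 3 satisfies $\sigma(p_t)\le\delta_t$. Let $N_n$ be the number of solves in iterations $0,\dots,n-1$.

## 3 Theoretical Analysis

### 3.1 Linear Problems

Consider Example 2.1 with $F_0$ affine, $g_0$ quadratic and $0\le\mu\le1$. Then $\lambda$ is affine and $g$ is quadratic. Suppose that its Hessian satisfies $\kappa^{-1}I\preceq A\preceq I$, and let $p^*$ be its minimiser. Let $r_0=-\nabla g(p_0),r_1,r_2,\dots$ be the residuals of CG started at $p_0$.

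**Theorem 3.1 (Comparison with conjugate gradients).** *Let $k(p,p')=1+\langle p-p_0,p'-p_0\rangle$. Run Algorithm 1 with a solve at $p_0$ and thereafter rule (D), with any tolerances $\delta_t\ge\delta>0$. Then*

$$N_n\le1+\min\{j:\ n\|r_j\|\le\delta\}.$$

*In particular, let $0<\epsilon<1$, $\delta_t=\epsilon\|p_0-p^*\|/(2\kappa)$ and $n=\lceil\kappa\log(2/\epsilon)\rceil$. Then*

$$\|p_n-p^*\|\le\epsilon\|p_0-p^*\|,\qquad N_n\le2+\frac{\sqrt\kappa}2\log\frac{4\kappa n}\epsilon .$$

The first bound transfers every residual estimate for CG to Algorithm 1, including those for clustered spectra. In the other direction, the proof shows that $p_n-p_0$ lies in the Krylov space searched by $N_n$ steps of CG, so Algorithm 1 cannot reach a lower objective value than those steps do.

### 3.2 Nonlinear Problems

We now return to the general model (1). Assume that there are $K\ge2$ and $0<\alpha\le1$ such that the following hold whenever $\|p-p^*\|\le1$.

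- **(A1)** $\|\nabla g(p)-A(p-p^*)\|\le K\|p-p^*\|^{1+\alpha}$, where $A$ is symmetric and $\kappa^{-1}I\preceq A\preceq I$.
- **(A2)** $\|\phi(p)-\phi(p^*)-D(p-p^*)\|\le K\|p-p^*\|^{1+\alpha}$, where $D^\dagger D=I$ and $\|\phi(p^*)\|\le K$.
- **(A3)** $\|G(p)-G(p^*)\|\le K\|p-p^*\|^\alpha$ and $\|G(p^*)\|\le K$.

The condition $D^\dagger D=I$ expresses isotropy. For an isotropic stationary kernel with spectral measure $\Phi$, identify $\phi(p)$ with $e^{\mathrm i\langle\omega,p\rangle}\in L^2(\Phi)$ and scale the amplitude so that $\int\omega_1^2\,\mathrm d\Phi=1$. Taylor's theorem then gives (A2) whenever $\int|\omega_1|^{2+2\alpha}\mathrm d\Phi<\infty$. This covers the Gaussian kernel and every Matérn kernel of smoothness greater than $1+\alpha$, such as Matérn $5/2$, with constants independent of $m$. A linear kernel may be added, after rescaling.

The bound involves one further quantity,

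$$\beta=\|A-G(p^*)D\| .$$

For differentiable $h$ and $J$, this is the norm at $p^*$ of the Jacobian of $p\mapsto h(p)+J(p)\lambda(p^*)$, the gradient with its adjoint frozen. In a least squares calibration it comes from the regulariser and from terms proportional to the data residual. In Example 2.1 we have $\beta=\mu$. Thus $\kappa\beta\le1$ there if the reduced misfit has a positive semidefinite Hessian and $\kappa^{-1}$ is the least eigenvalue of $A$.

**Theorem 3.2 (Acceleration for nonlinear problems).** *Assume (A1)–(A3) and put $\Lambda=\log\kappa\cdot\log^2(\kappa K)$. There are absolute constants $c_0$ and $C$ with the following property. Run Algorithm 1 with rule (R), where*

$$\delta_t=\delta_0\Big(1-\frac1{2\kappa}\Big)^t,\qquad \delta_0\le e^{-c_0\Lambda/\alpha},\qquad\|p_0-p^*\|\le4\kappa K\delta_0 .$$

*The prior may already have been conditioned on $N_{\rm old}$ solves at arbitrary locations. Then, for every $n$, we have $\|p_n-p^*\|\le4\kappa K\delta_n$ and*

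$$\mathbb E N_n\le C\sqrt{\kappa(1+\kappa\beta)\log\kappa}\;\Big(\log\frac1{\delta_n}+\Lambda N_{\rm old}\Big).$$

The cost per digit depends on neither $m$ nor $K$. The result does not follow from the linear case by continuity. All data are retained, so the nonlinear part of the early data can exceed the later tolerances by an arbitrarily large factor, and nothing is assumed about the conditioning of the Gram matrix.

**Corollary 3.3 (Arbitrary initial tolerance).** *In Theorem 3.2, take $N_{\rm old}=0$ and drop the upper bound on $\delta_0$. Assume instead that $\kappa^{-1}I\preceq\nabla^2g\preceq I$ and $\|G\|\le K$ on the ball of radius $4\kappa K\delta_0$ about $p^*$. For $0<\epsilon<1$, the expected number of solves needed to reach $\|p_n-p^*\|\le\epsilon$ is at most*

$$C\sqrt{\kappa(1+\kappa\beta)\log\kappa}\,\log(1/\epsilon)+C',$$

*where $C'$ depends only on $\kappa$, $K$, $\alpha$ and $\delta_0$.*

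### 3.3 Lower Bounds

The next result shows that the dependence on both $\kappa$ and $\beta$ is necessary.

**Proposition 3.4 (Sharpness).** *Let $0\le\beta\le1$, and let $A$ be the diagonal matrix of the $m$ Chebyshev nodes of $[\kappa^{-1},1]$. Take*

$$F(u,p)=u-p,\qquad g(u,p)=\tfrac12\langle u,(A+\beta I)u\rangle-\tfrac\beta2\|p\|^2,$$

*so that $p^*=0$, and let $p_0$ have equal entries. For any kernel and any decision rule, with no earlier solves and $n<m$,*

$$\|p_n\|\ge\frac{(1+\beta)^n}{\sqrt{2n+1}}\exp\Big(-3N_n\sqrt{\beta+\kappa^{-1}}\Big)\|p_0\|.$$

With $k(p,p')=1+\langle p,p'\rangle$, this problem satisfies (A1)–(A3) with $K=2$ and the given $\beta$, for every $m$. Start the algorithm of Theorem 3.2 at $\|p_0\|=4\kappa K\delta_0$, so that $\|p_n\|\le e^{-n/(2\kappa)}\|p_0\|$. Since $1+\beta\ge e^{\beta/2}$, the proposition gives

$$N_n\ge\frac n6\sqrt{\beta+\kappa^{-1}}-\frac{\sqrt\kappa}6\log(2n+1).$$

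As $n\ge\kappa\log(\delta_0/\delta_n)$, the cost per digit in Theorem 3.2 is sharp up to the factor $\sqrt{\log\kappa}$.

It is tempting to attribute the acceleration simply to the GP learning the Hessian on a Krylov space. The following example shows that this is not enough.

**Proposition 3.5 (Anisotropic priors).** *For every even $m$ there are a linear problem with $\kappa=25$, $\mu=0$ and $p_0=0$, and a kernel $1+\langle p,\Gamma p'\rangle$ with $\Gamma\succ0$ of condition number at most $500^2$, for which the following holds. With a solve at $p_0$ and thereafter rule (D) with $\delta_t=1$,*

$$N_n\ge n/4-4\qquad\text{for all }n\le m .$$

On the same problems with $\Gamma=I$, Theorem 3.1 gives $N_n=O(\log n)$.

### 3.4 Discussion

**Mechanism.** To first order, and when $\beta$ is small, the recycled gradient is the exact gradient at a displaced point. Gradient descent averages these displacements over time, so it does not increase their total energy. Each solve removes some of that energy, while the volume spanned by the solves prevents the energy from being too small. The exact trajectory can make up only a small deficit, because it lies close to a subspace of low dimension. This bounds the sum of the *squares* of the solve probabilities, and the Cauchy–Schwarz inequality produces the square root.

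**Computational Cost.** We count adjoint solves in exact arithmetic. In Example 2.1 this is also the number of forward solves. In general $h$ and $J$ may require a forward solve at every iteration, and the cost of the GP linear algebra is additional.

**Scope.** Algorithm 1 uses fixed steps, complete solves and a separable prior, whereas Cockayne and Duncan use a line search and also allow partial solves and general priors. For nonlinear problems we prove acceleration only within a neighbourhood of quasi-polynomially small radius. Corollary 3.3 charges the approach to that neighbourhood at one solve per iteration.

## 4 Conclusion

We have shown that recycling through an isotropic prior can reduce the number of adjoint solves in gradient descent from order $\kappa$ to order $\sqrt\kappa$, up to logarithms. The results suggest that the prior and the descent should use the same metric on parameter space. We do not know whether Theorem 3.2 holds for the deterministic rule (D), or whether its radius can be made polynomial in $1/\kappa$. An extension to partial solves would also be of interest.

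# Supplementary Material

## S1 Proofs

Section S1.1 collects three lemmas, and Section S1.2 proves the results of Section 3.

### S1.1 Lemmas

The first lemma is a version of the arithmetic–geometric mean inequality that is stable under perturbation.

**Lemma S1.** *If $W$ and $Z$ each have $N$ columns, then*

$$2\log\operatorname{vol}(W+Z)\le\|W\|_{\mathsf{HS}}^2-N+4\|Z\|_{\mathsf{tr}} .$$

*Proof.* The function $f(s)=2\log\max(s,\frac12)$ is $4$-Lipschitz and satisfies $2\log s\le f(s)\le s^2-1$. The inequality of Mirsky [1960] states that ordered singular values satisfy $\sum_j|s_j(W+Z)-s_j(W)|\le\|Z\|_{\mathsf{tr}}$. Hence the left side is at most $\sum_jf(s_j(W))+4\|Z\|_{\mathsf{tr}}$, which gives the claim. ∎

The second expresses the known fact that trajectories of a symmetric contraction have low numerical rank; compare Beckermann and Townsend [2017]. From now on, $\theta=1-1/(2\kappa)$.

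**Lemma S2.** *For $0<\tau<1$ there is a linear space $\mathcal R$ of functions on $[0,\theta]$, of dimension at most $C\log\kappa\log(\kappa/\tau)$, containing functions $f_0,f_1,\dots$ such that*

$$\sum_{j\ge0}\ \sup_{0\le s\le\theta}|s^j-f_j(s)|\le\tau .$$

*Proof.* Cover $[0,\theta]$ by $O(\log\kappa)$ intervals $\{s:l<1-s\le2l\}$, with $l=\frac12,\frac14,\dots$. Let $\mathcal R$ consist of the functions that are polynomials of degree less than $i$ on each interval.

On the complex disc with centre $1-3l/2$ and radius $3l/2$ we have $|s^j|\le1$. The interval has the same centre and half-length $l/2$. By Cauchy's estimates, the Taylor polynomial of $s^j$ has error at most $\frac323^{-i}$ on it.

Use these polynomials for $j<j_0=\lceil2\kappa\log(4\kappa/\tau)\rceil$, and put $f_j=0$ otherwise. The total error is at most $\frac32j_03^{-i}+2\kappa\theta^{j_0}$. This is at most $\tau$ for some $i=O(\log(\kappa/\tau))$. ∎

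For the third lemma, consider rule (R). Let $\mathcal F_t$ be the history before the decision at iteration $t$, let $Q_t$ be the projection $Q$ at that moment, and let $\xi_t$ be the indicator of a solve. Define

$$a_t=\phi(p_t)/\delta_t,\qquad q_t=Q_ta_t,\qquad v_t=(1-\xi_t)q_t .$$

The conditional probability of a solve is $\rho_t=\min(1,\|q_t\|^2)$. Put $\gamma_t=\xi_t/\rho_t$, with $\gamma_t=0$ if $\rho_t=0$. Then

$$\|v_t\|\le1,\qquad\mathbb E[\gamma_t\mid\mathcal F_t]\le1,\qquad\mathbb E[\|v_t\|^2\mid\mathcal F_t]=\rho_t-\rho_t^2. \tag{S1}$$

**Lemma S3.** *For real $\omega$, the sum $\hat v(\omega)=\sum_{t<n}e^{-\mathrm it\omega}v_t$ satisfies $\mathbb E\|\hat v(\omega)\|^2\le4n$.*

*Proof.* Write $v_t=(1-\gamma_t)q_t+(\gamma_t-\xi_t)q_t$. Both terms vanish if $\rho_t\in\{0,1\}$. Otherwise their conditional second moments are $1-\rho_t$ and $(1-\rho_t)^2$.

The first terms are martingale differences. The second terms vanish except at solves, and the vectors $q_t$ at distinct solves are orthogonal. Each of the two resulting sums therefore has second moment at most $n$. ∎

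### S1.2 Proofs of Main Results

***Proof of Theorem 3.1.*** We may take $\phi(p)=(1,p-p_0)$. Let $q$ be the component of $p-p_0$ orthogonal to the displacements from $p_0$ of the solve locations. After the solve at $p_0$,

$$\sigma(p)=\|q\|,\qquad\bar g(p)=\nabla g(p)-(A-\mu I)q. \tag{S2}$$

We use standard properties of CG [Saad, 2003, Chapter 6]. Its residuals are mutually orthogonal and, while $r_j\ne0$,

$$Ar_j=b_j(r_j-r_{j+1})+b_j'(r_j-r_{j-1}),\qquad b_j>0,\quad b_j'\ge0,\quad b_0'=0 .$$

Taking the inner product with $r_j$ shows that $b_j+b_j'\le1$. Hence $(I-A)r_j$ is a convex combination of $r_{j-1}$, $r_j$ and $r_{j+1}$.

We claim that, when $i+1$ solves have been made, their displacements span $\operatorname{span}(r_0,\dots,r_{i-1})$ and

$$p_t-p_0=\sum_{j\le i}c_jr_j,\qquad c_j\ge0,\qquad\sum_jc_j\le t .$$

This holds at $t=i=0$. Whenever it holds we have $q=c_ir_i$, so a step gives

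$$p_{t+1}-p_0=r_0+\sum_{j<i}c_j(I-A)r_j+(1-\mu)c_ir_i ,$$

which has the required form. A solve occurs only if $c_i\|r_i\|>\delta$. It then adds $r_i$ to the span, and the claim persists with $c_{i+1}=0$.

Since $c_i\le n$, no further solve occurs once $n\|r_i\|\le\delta$. This proves the first assertion.

For the second, let $\delta$ be the constant tolerance. Equation (S2) and $\|A-\mu I\|\le1$ give

$$\|p_{t+1}-p^*\|\le(1-\kappa^{-1})\|p_t-p^*\|+\delta .$$

Thus $\|p_n-p^*\|\le e^{-n/\kappa}\|p_0-p^*\|+\kappa\delta\le\epsilon\|p_0-p^*\|$. After $j$ steps, CG has reduced the $A$-norm of the error by a factor $2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^j$ or better. As $A\preceq I$, it follows that $\|r_j\|\le2e^{-2j/\sqrt\kappa}\|p_0-p^*\|$. Hence $n\|r_j\|\le\delta$ once $j\ge\frac{\sqrt\kappa}2\log(4\kappa n/\epsilon)$. ∎

***Proof of Theorem 3.2.*** Translate so that $p^*=0$, and write $\phi_*=\phi(0)$ and $G_*=G(0)$. Put $M=\kappa K$ and $\tau=M^{-3}$. Let $\mathcal R$ be given by Lemma S2, and set

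$$d=\dim\mathcal R,\qquad\eta=\tau M^{-2d}.$$

Then $\log(1/\eta)\le C\Lambda$. We may therefore choose $c_0\ge1$ so that

$$4M\delta_0\le1,\qquad K(4M\delta_0)^\alpha(4M+1)\le\eta/\kappa. \tag{S3}$$

*Step 1: Rescaling.* Let $y_t=p_t/\delta_t$, and define $e_t$ and $e_t'$ by

$$\theta y_{t+1}=(I-A)y_t+G_*v_t+e_t,\qquad a_t=\phi_*/\delta_t+Dy_t+e_t' .$$

Suppose that $\|y_t\|\le4M$. Then (1), (A1)–(A3) and (S3) give $\|e_t\|,\|e_t'\|\le\eta/\kappa$, and so

$$\theta\|y_{t+1}\|\le(1-\kappa^{-1})4M+K+1\le4M\theta .$$

By induction these bounds hold for all $t$. This proves the asserted error bound.

*Step 2: Decomposing the iterates.* Let $S=(I-A)/\theta$, so that $0\preceq S\preceq\theta I$. We have $\theta^{-1}G_*D=(I-S)+E$, where

$$E=\theta^{-1}(G_*D-A)+(\theta^{-1}-1)I,\qquad\|E\|\le2(\beta+\kappa^{-1}).$$

For a sequence $x$, write $\mathcal S[x]_t=\sum_{s<t}S^{t-1-s}x_s$. Then $y_t=w_t+w_t'+z_t+\theta^{-1}\mathcal S[e]_t$, with

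$$w=\mathcal S[(I-S)D^\dagger v],\qquad w'=\mathcal S[ED^\dagger v],$$

$$z_t=S^ty_0+\theta^{-1}\mathcal S[G_*(I-DD^\dagger)v]_t .$$

Since $\sum_j\|S^j\|\le2\kappa$, we have $\|z_t\|\le7M$ and $\|\mathcal S[e]_t\|\le2\eta=O(\kappa^{-1})$.

On an eigenspace of $S$ with eigenvalue $s$, the sequence $w$ is the convolution of $D^\dagger v$ with the weights $(1-s)s^j$, which sum to one. Young's inequality gives $\sum_{t<n}\|w_t\|^2\le\sum_{t<n}\|v_t\|^2$. As $w_t$ is $\mathcal F_t$-measurable, (S1) yields

$$\mathbb E\sum_{t<n}\gamma_t\|w_t\|^2\le\mathbb EN_n-\mathbb E\sum_{t<n}\rho_t^2. \tag{S4}$$

Next, let $W'$ have columns $\sqrt{\gamma_t}\,w_t'$ for $t<n$. Expanding the resolvent as a geometric series shows that

$$w_t'=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm it\omega}(e^{\mathrm i\omega}I-S)^{-1}ED^\dagger\hat v(\omega)\,\mathrm d\omega .$$

Thus $W'$ is an average of rank-one matrices, each of trace norm at most

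$$\|(e^{\mathrm i\omega}I-S)^{-1}\|\,\|E\|\,\|\hat v(\omega)\|\Big(\sum_{t<n}\gamma_t\Big)^{1/2}.$$

The resolvent norm is at most $\min(2\kappa,\pi/|\omega|)$, whose integral is $O(\log\kappa)$. Lemma S3, (S1) and the Cauchy–Schwarz inequality now give

$$\mathbb E\|W'\|_{\mathsf{tr}}\le Cn(\beta+\kappa^{-1})\log\kappa. \tag{S5}$$

*Step 3: The vectors $z_t$ lie near a small subspace.* Steps 3 and 4 concern a fixed outcome of the algorithm. Let $V$ be the span of the features of all solves before iteration $n$, including the old ones, and let $P_V$ project onto it. Let $\Pi$ project onto the orthogonal complement of $\mathbb R\phi_*+\operatorname{ran}D$.

Let $b$ be the number of singular values of $\Pi P_V$ that exceed $\tau$, and let $\mathcal B$ be the span of the corresponding left singular vectors. Then $\operatorname{dist}(\Pi x,\mathcal B)\le\tau\|x\|$ for all $x\in V$.

For $t<n$ we have $a_t-v_t\in V$. Hence the vector

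$$x_t:=a_t-v_t-P_V\phi_*/\delta_t=P_V(Dy_t+e_t'-v_t)$$

lies in $V$ and has norm at most $4M+2$. Applying $\Pi$ to its definition gives

$$\Pi v_t=\Pi e_t'-\Pi x_t-\Pi P_V\phi_*/\delta_t .$$

Moreover, $(I-DD^\dagger)v_t-\Pi v_t$ is a multiple of $(I-DD^\dagger)\phi_*$. So $(I-DD^\dagger)v_t$, which has norm at most one, lies within $5M\tau$ of

$$\mathcal B'=\mathcal B+\mathbb R\,\Pi P_V\phi_*+\mathbb R\,(I-DD^\dagger)\phi_* .$$

Define

$$\mathcal Z=\operatorname{span}\{f(S)c:\ f\in\mathcal R,\ c\in G_*\mathcal B'+\mathbb Ry_0\},\qquad\dim\mathcal Z\le(b+3)d .$$

In the formula for $z_t$, replace each $(I-DD^\dagger)v_s$ by its projection onto $\mathcal B'$, and then each $S^j$ by $f_j(S)$. The result lies in $\mathcal Z$, and the two errors are $O(M^2\tau)$ and $O(M\tau)$. Both are $O(\kappa^{-1})$. Writing $\tilde z_t$ for the projection of $z_t$ onto $\mathcal Z$, we obtain

$$a_t=\phi_*/\delta_t+D\big(w_t+w_t'+\tilde z_t+O(\kappa^{-1})\big)+e_t',\qquad\|\tilde z_t\|\le7M. \tag{S6}$$

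*Step 4: Comparing volumes.* Form a matrix $Y$ as follows. Its first columns are an orthonormal basis for the span of the old features, each multiplied by $\eta$. Its remaining $N_n$ columns are the vectors $\sqrt{\gamma_t}\,a_t$ at the new solves, in order. The columns form a basis of $V$, and Gram–Schmidt orthogonalisation gives

$$\operatorname{vol}(Y)\ge\eta^{N_{\rm old}}\prod_{t<n,\ \xi_t=1}\frac{\|q_t\|}{\sqrt{\rho_t}}\ge\eta^{N_{\rm old}} .$$

We apply three linear maps in turn. Each rescales one subspace and fixes its orthogonal complement.

1. $T_1$ multiplies $\operatorname{ran}\Pi$ by $\eta^{-1}$. This multiplies the volume by $\prod_j\big(1+(\eta^{-2}-1)s_j(\Pi P_V)^2\big)^{1/2}$, which is at least $(\tau/\eta)^b=M^{2bd}$.
2. $T_2$ multiplies $\mathbb R\phi_*$ by $\delta_n/M$. This multiplies the volume by at least $\delta_n/M$.
3. $T_3$ multiplies $\mathbb R\phi_*+D\mathcal Z$ by $M^{-2}$. This multiplies the volume by at least $M^{-2(b+3)d-2}$.

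The factors involving $b$ cancel. With $T=T_3T_2T_1$, we conclude that

$$2\log\operatorname{vol}(TY)\ge-C\Lambda(N_{\rm old}+1)-2\log(1/\delta_n). \tag{S7}$$

We now bound the same volume from above. The old columns of $TY$ have norm at most one. In (S6), $T_1$ fixes every term except $e_t'$, and $\|T_1e_t'\|\le\kappa^{-1}$. The maps $T_2$ and $T_3$ are contractions, and $T_2$ preserves $\mathbb R\phi_*+D\mathcal Z$. Hence $\|T\phi_*\|/\delta_t\le\kappa^{-1}$ and $\|TD\tilde z_t\|\le7/M$, so that

$$Ta_t=T_3T_2Dw_t+T_3T_2Dw_t'+O(\kappa^{-1}).$$

Apply Lemma S1, taking $W$ to consist of the old columns of $TY$ and the columns $\sqrt{\gamma_t}\,T_3T_2Dw_t$ at the new solves. This gives

$$2\log\operatorname{vol}(TY)\le\sum_{t<n}\gamma_t\|w_t\|^2-N_n+4\|W'\|_{\mathsf{tr}}+\frac C\kappa\sum_{t<n}\sqrt{\gamma_t}. \tag{S8}$$

*Step 5: Taking expectations.* The map $T$ depends on the whole run, but it does not appear on the right side of (S7) or (S8). Combine these two inequalities and take expectations, using (S1), (S4) and (S5). The terms $\mathbb EN_n$ cancel, leaving

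$$\mathbb E\sum_{t<n}\rho_t^2\le C\Lambda(N_{\rm old}+1)+2\ell+Cn(\beta+\kappa^{-1})\log\kappa,\qquad\ell=\log(1/\delta_n).$$

We have $\ell\ge\Lambda$ and $n\le2\kappa\ell$. By the Cauchy–Schwarz inequality,

$$(\mathbb EN_n)^2\le n\,\mathbb E\sum_{t<n}\rho_t^2\le C\kappa\ell\big(\Lambda N_{\rm old}+\ell(1+\kappa\beta)\log\kappa\big).$$

The right side is at most $C\kappa(1+\kappa\beta)(\log\kappa)(\ell+\Lambda N_{\rm old})^2$. ∎

***Proof of Corollary 3.3.*** On the given ball, an exact gradient step contracts the distance to $p^*$ by the factor $1-\kappa^{-1}$, and the gradient error is at most $K\delta_t$. The induction of Step 1 therefore gives $\|p_t-p^*\|\le4\kappa K\delta_t$ for all $t$.

Let $t_0$ be the first iteration with $\delta_{t_0}\le e^{-c_0\Lambda/\alpha}$. It depends only on $\kappa$, $K$, $\alpha$ and $\delta_0$, and at most $t_0$ solves precede it. Apply Theorem 3.2 conditionally on $\mathcal F_{t_0}$, with $N_{\rm old}\le t_0$, and stop at the first $n\ge t_0$ with $4\kappa K\delta_n\le\epsilon$. Since $\beta\le K+1$, all remaining terms can be absorbed into $C'$. ∎

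***Proof of Proposition 3.4.*** Here $h(p)=-\beta p$, $J=I$ and $\lambda(p)=(A+\beta I)p$. A kernel interpolant is a linear combination of its data. Hence

$$p_{t+1}=(1+\beta)p_t-(A+\beta I)\hat p_t ,$$

where $\hat p_t$ is a linear combination of the solve locations so far. By induction, $p_n=P(A)p_0$ for a polynomial $P$ of degree at most $N_n$ with $P(-\beta)=(1+\beta)^n$.

Let $\mathsf T_j$ be the Chebyshev polynomials transplanted to $[\kappa^{-1},1]$. The polynomials $1,\sqrt2\,\mathsf T_1,\dots,\sqrt2\,\mathsf T_{m-1}$ are orthonormal for the uniform measure on the nodes. In this basis, the coefficient vector of $P$ has norm $\|p_n\|/\|p_0\|$.

Under the affine map onto $[-1,1]$, the point $-\beta$ has modulus at most $1+4(\beta+\kappa^{-1})$. Since $\cosh s\ge1+s^2/2$, it follows that $|\mathsf T_j(-\beta)|\le\exp(3j\sqrt{\beta+\kappa^{-1}})$. The Cauchy–Schwarz inequality gives

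$$(1+\beta)^n\le\sqrt{2N_n+1}\,\exp\Big(3N_n\sqrt{\beta+\kappa^{-1}}\Big)\frac{\|p_n\|}{\|p_0\|},$$

and $N_n\le n$. ∎

***Proof of Proposition 3.5.*** We use a nonsymmetric saddle point matrix with real spectrum, of the kind studied by Benzi and Simoncini [2006]. Let $\Sigma=\operatorname{diag}(-1,1,-1,1,\dots)$. Let $R$ be skew-symmetric and tridiagonal, with $R_{j+1,j}=1.45$ for odd $j$ and $R_{j+1,j}=0.02$ for even $j$. Put

$$H=\tfrac12I+\tfrac32\Sigma+R,\qquad\Omega=\Sigma\big(H-\tfrac12I\big).$$

Since $\Sigma R=-R\Sigma$, both $\Omega$ and $\Omega H$ are symmetric. Gershgorin's theorem gives $0.03I\preceq\Omega\preceq2.97I$, so $A=\Omega^{1/2}H\Omega^{-1/2}$ is well defined and symmetric.

The matrix $R$ is $1.45$ times an orthogonal matrix plus a matrix of norm at most $0.02$. Its singular values therefore lie in $[1.43,1.47]$. As $(H-\frac12I)^2=\frac94I-R^\dagger R$, the spectrum of $A$ lies in $[0.04,0.96]$.

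Let $\mathbf e_j$ be the coordinate vectors, and take

$$F(u,p)=u-p,\qquad g(u,p)=\tfrac12\langle u,Au\rangle-\langle\Omega^{1/2}\mathbf e_1,u\rangle,$$

$$\Gamma=\Omega^{-1/2}\Delta^2\Omega^{-1/2},\qquad\Delta=\operatorname{diag}(50,1,50,1,\dots).$$

The condition number of $\Gamma$ is at most $99\cdot50^2<500^2$. In the coordinates $x=\Omega^{-1/2}p$ the kernel is $1+\langle\Delta x,\Delta x'\rangle$, and the iteration is

$$x_{t+1}=x_t+\mathbf e_1-H\hat x_t .$$

Here $\hat x_t$ is the projection of $x_t$, in the inner product $\langle\Delta\cdot,\Delta\cdot\rangle$, onto the span of the solve locations after the decision at iteration $t$.

Since $H$ is tridiagonal and $\Delta$ is diagonal, induction gives the following description. After $i+1$ solves, the span is that of $\mathbf e_1,\dots,\mathbf e_i$, and $x_t$ is supported on the first $i+1$ coordinates. The vector $\hat x_t$ is obtained by deleting coordinate $i+1$, and $\sigma(p_t)=\Delta_{i+1,i+1}|(x_t)_{i+1}|$.

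When $i<m$ is even, only one step is taken before the next solve. For $i=0$ this holds because $x_1=\mathbf e_1$. For even $i\ge2$, the latest solve was triggered by $|(x_t)_i|>1$, and the step from it produces $\sigma=50\cdot0.02\,|(x_t)_i|>1$. That single step starts at a solve location, where $\hat x_t=x_t$. Consequently $x_t-\hat x_t$ always vanishes on the odd coordinates.

Define $\psi_j=72.5^{(j-1)/2}$ for odd $j$ and $\psi_j=0$ for even $j$. Direct calculation gives $\langle\psi,H\mathbf e_j\rangle=-\psi_j$ for all $j<m$. For $t<m$ the last coordinate of $\hat x_t$ is zero, so

$$\langle\psi,x_{t+1}\rangle=\langle\psi,x_t\rangle+1+\langle\psi,\hat x_t\rangle=2\langle\psi,x_t\rangle+1 .$$

Thus $\langle\psi,x_n\rangle=2^n-1$ for $n\le m$.

On the other hand, $\|x_t-\hat x_t\|\le1$ and

$$p_{t+1}=(I-A)p_t+\Omega^{1/2}\mathbf e_1+A\Omega^{1/2}(x_t-\hat x_t).$$

It follows that $\|p_t\|\le50\sqrt{2.97}$, and hence $\|x_t\|<500$. Since $x_n$ is supported on the first $N_n$ coordinates and $\psi_j\le9^{j-1}$, we obtain $2^n-1\le500\cdot9^{N_n}$. This implies $N_n\ge n/4-4$. ∎
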